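\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\BAL}{\mathrm{BAL}}
\newcommand{\SYM}{\mathrm{SYM}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Asymptotically Optimal Symmetric Sign Rules for Random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Achlioptas processes for random $k$-SAT in which a non-adaptive rule selects one of $\ell$ clauses, knowing only how many positive literals each has. For fixed $\ell\ge2$ and $k\to\infty$, we show that the largest density to which an assignment-symmetric rule of this kind keeps the formula satisfiable is $(1+o(1))\,2^{(k-1)\ell+1}(\log\log k/(\ell k))^\ell$. The previous lower bound for such rules had order $2^{k\ell/2}$. We also find the optimum, with its constant, for fixed $k\ge4$ and $\ell\to\infty$. In both regimes it is attained by selecting the most balanced clause, and symmetry costs a factor $(1+o(1))2^{\ell-1}$. The same rule raises the satisfiability threshold with two choices for every $k\ge6$, with three choices for $k=4,5$, and with sufficiently many choices for $k=3$.

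\hfill MSC: 05C80, 60C05, 68W20
\end{abstract}
\maketitle

\section{Introduction and results}

\subsection{Background and motivation}
A small amount of choice can move a phase transition. Answering a question of Achlioptas, Bohman and Frieze \cite{BF} showed that an online choice between two random edges at each step can delay the giant component of a random graph.

The transition studied here is that of random $k$-SAT. For each $k\ge3$ there is a constant $\alpha_k$ such that a uniformly random formula with $n$ variables and $\lfloor\alpha n\rfloor$ clauses is satisfiable with high probability (w.h.p.) if $\alpha<\alpha_k$, and unsatisfiable w.h.p.\ if $\alpha>\alpha_k$. Ding, Sly and Sun \cite{DSS} proved this for large $k$, and Carenini \cite{Car} for all $k$; see \cite{AV} for the value of $\alpha_k$. We need only the first moment bound and the upper bounds of \cite{DB} and \cite{DKMP}:
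\begin{equation}\label{eq:known}
\alpha_k\le2^k\log2,\qquad \alpha_4\le10.217,\qquad\alpha_3\le4.4898 .
\end{equation}
Perkins \cite{Per} showed that choice can raise this threshold, and asked whether a rule that is symmetric with respect to assignments can do so. Chatterjee \cite{Cha} gave such a rule for $k\ge4$, which is also non-adaptive and sees only signs. We determine asymptotically how far rules with these three properties can go.

\subsection{Achlioptas processes for random $k$-SAT}
Fix $k\ge3$ and $\ell\ge2$. Each step offers $\ell$ independent clauses, uniform among the $2^k\binom nk$ possibilities, and a rule adds one of them to the formula. The \emph{type} of a clause is its number of positive literals.

\begin{definition}
A \emph{sign rule} is a fixed, possibly randomized, map from the types $(j_1,\dots,j_\ell)$ of the candidates to the selected index, applied independently at each step. It is \emph{symmetric} if the law of the index is unchanged when every $j_i$ is replaced by $k-j_i$. The rule \emph{MAX-POS} selects the first candidate maximizing $j_i$. The symmetric rule \emph{MOST-BALANCED}, abbreviated $\BAL$, selects the first candidate maximizing $\min\{j_i,k-j_i\}$.
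\end{definition}

Let $F(\alpha)$ be the formula after $m=\lfloor\alpha n\rfloor$ steps of a rule $\cR$. Put
\[
\alpha^-(\cR)=\sup\{\alpha:F(\alpha)\text{ is satisfiable w.h.p.}\},\qquad
\alpha^+(\cR)=\inf\{\alpha:F(\alpha)\text{ is unsatisfiable w.h.p.}\}.
\]
The limit $n\to\infty$ is always taken first, with $k$ and $\ell$ fixed. We treat two classes of rules together, each with a constant $w$ and a distinguished rule $\cR^*$:
\[
\begin{array}{lll}
\text{symmetric sign rules:}& w=2^{-(k-1)\ell-1},&\cR^*=\text{MOST-BALANCED};\\[2pt]
\text{all sign rules:}& w=2^{-k\ell},&\cR^*=\text{MAX-POS}.
\end{array}
\]

\subsection{Main results}
In the first two theorems the supremum is over the class in question.

\begin{theorem}\label{thm:k}
Fix $\ell\ge2$ and either class. As $k\to\infty$, both $\alpha^-(\cR^*)$ and $\sup_\cR\alpha^+(\cR)$ are equal to
\[
\frac{1+o(1)}{w}\left(\frac{\log\log k}{\ell k}\right)^{\ell}.
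\]
The lower bound is attained by a polynomial-time algorithm that finds a satisfying assignment w.h.p.
\end{theorem}

For the second regime let
\[
\varphi(y)=\frac{-\log(1-y)}{y^{k-1}},\qquad\lambda_k=\min_{0<y<1}\varphi(y).
\]
For example, $\lambda_3\approx2.455$ and $\lambda_4\approx3.089$. Expanding the logarithm shows that $\lambda_k>3/2$ for all $k\ge3$.

\begin{theorem}\label{thm:l}
Fix $k\ge4$ and either class. As $\ell\to\infty$, both $\alpha^-(\cR^*)$ and $\sup_\cR\alpha^+(\cR)$ are equal to
\[
\frac{\lambda_k+o(1)}{w\,(k+1)^\ell}.
\]
The lower bound on $\alpha^-(\cR^*)$ also holds for $k=3$.
\end{theorem}

The third theorem is explicit. Write $\alpha_\SYM(k,\ell)$ for the density certified in \cite[Theorem 1.4]{Cha}.

\begin{theorem}\label{thm:explicit}
For all $k\ge4$ and $\ell\ge2$ we have $\alpha^-(\BAL)>\alpha_\SYM(k,\ell)$. Moreover,
\[
\alpha^-(\BAL)\ge
\begin{cases}
0.35\cdot4^k/(k+1)^2&k\ge7,\ \ell=2,\\
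45&k=6,\ \ell=2,\\
30.3&k=5,\ \ell=3,\\
11.79&k=4,\ \ell=4,\\
10.24&k=4,\ \ell=3.
\end{cases}
\]
All five bounds exceed $\alpha_k$, and the first four exceed $2^k\log2$. For $k=3$ and all sufficiently large $\ell$ we have $\alpha^-(\BAL)>4.9>\alpha_3$.
\end{theorem}

\subsection{Comparison with prior works}
First, Sinclair and Vilenchik \cite{SV} raised the $2$-SAT threshold with two choices, and Perkins \cite{Per} raised the $k$-SAT threshold with at most five.

Second, Dani, D\'iaz, Hayes and Moore \cite{DDHM} studied MAX-POS. They showed that three choices suffice for all $k$, and two for $k\le25$ ($k\le50$ in the conference version). These rules all favour one assignment.

Third, and closest to this paper, the MIDDLE-HEAVY rule of \cite{Cha} maximizes $\min\{j_i,k-j_i,2\}$, so it agrees with MOST-BALANCED for $k\le5$. It is analysed by the $2$-SAT projection of \cite{Per,DDHM}, which gives $\alpha_\SYM=\Theta(2^{k\ell/2})$ for fixed $\ell$. To pass $2^k\log2$, that bound needs five choices for $k=4$, four for $k=5$ and three for $k\ge6$. The hybrid rule of \cite{Cha} is symmetric only on average over an initial coin flip, and is shown there to need at most four choices for $k=4$ and three for $k\ge5$. Our bounds double the exponent and come with matching upper bounds. They also show that bias is not needed at $k=3$, contrary to \cite[Remark 1.5]{Cha}. Table \ref{tab} gives some numerical values.

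\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$k$&$\ell$&bound \eqref{eq:known} on $\alpha_k$&$\alpha_\SYM$&Theorem \ref{thm:explicit}\\\hline
4&3&10.217&5.57&10.24\\
5&3&22.181&20.81&30.3\\
6&2&44.362&14.90&45\\
7&2&88.723&33.67&89.6\\\hline
\end{tabular}
\medskip
\caption{Densities certified for symmetric sign rules.}\label{tab}
\end{table}

\subsection{Organization}
Section \ref{sec:model} sets up the model and states two criteria for satisfiability and two for unsatisfiability. These are proved in Sections \ref{sec:repair}--\ref{sec:upper}. Section \ref{sec:del} proves a deletion lemma, Section \ref{sec:main} deduces the theorems, and Section \ref{sec:open} lists open problems.

\section{Semi-random model and certificates}\label{sec:model}

Under a sign rule the selected clauses are independent. Let $p_j$ be the probability that a selected clause has type $j$. Every $p_j$ is positive, since all candidates may have type $j$. Given its type, a clause is uniform, and w.h.p.\ there are $(\alpha p_j+o(1))n$ clauses of type $j$.

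Call the $k$ positions of a clause its \emph{slots}. Except in Section \ref{sec:del}, we fill the slots with independent uniform variables. The event that no clause repeats a variable has probability bounded away from zero, and conditioning on it recovers the original model. Thus statements that hold w.h.p.\ transfer. We identify an assignment with its set $S$ of false variables.

\begin{lemma}\label{lem:freq}
Let $J\subseteq\{0,\dots,k\}$ lie entirely below $k/2$ or entirely above $k/2$. Every rule in the class satisfies
\begin{equation}\label{eq:plower}
\sum_{j\in J}p_j\ge w\Bigl(\sum_{j\in J}\binom kj\Bigr)^\ell .
\end{equation}
The rule $\cR^*$ satisfies
\begin{equation}\label{eq:pupper}
p_0=w,\qquad p_1=w\bigl((k+1)^\ell-1\bigr),\qquad p_j\le w\,\frac{(k+1)^{j\ell}}{(j!)^\ell}\quad(0\le j\le k).
\end{equation}
\end{lemma}

\begin{proof}
If all candidates have type in $J$, so does the selected clause. This proves \eqref{eq:plower} for general rules. For symmetric rules apply the same observation to $J\cup(k-J)$ and use $p_j=p_{k-j}$.

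Let $B_j=\sum_{i\le j}\binom ki$. Since $(j+1)B_{j+1}=(j+1)B_j+(k-j)\binom kj\le(k+1)B_j$, we have $B_j\le(k+1)^j/j!$. The identity
\begin{equation}\label{eq:cum}
p_0+\dots+p_j=wB_j^\ell
\end{equation}
holds for all $j$ under MAX-POS, and for $j<k/2$ under MOST-BALANCED. For the latter rule and $j>k/2$ we have $p_j=p_{k-j}\le wB_j^\ell$. For $j=k/2$ put $c=2^{-k}\binom kj$. Then $p_j\le\min\{1,\ell c\}\le(1+c)^\ell/2=wB_j^\ell$.
\end{proof}

The next two propositions concern large $k$.

\begin{proposition}\label{prop:repair}
Fix $\ell\ge2$ and $\eps\in(0,1)$, and let $k\ge k_0(\ell,\eps)$. If $\alpha w=(1-\eps)\bigl(\frac{\log\log k}{\ell(k+1)}\bigr)^\ell$, then under $\cR^*$ a polynomial-time algorithm satisfies $F(\alpha)$ w.h.p.
\end{proposition}

\begin{proposition}\label{prop:upperk}
Fix $\ell\ge2$ and $\eps>0$, and let $k\ge k_0(\ell,\eps)$. If $\alpha w=(1+\eps)\bigl(\frac{\log\log k}{\ell k}\bigr)^\ell$, then under every rule in the class $F(\alpha)$ is unsatisfiable w.h.p.
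\end{proposition}

For fixed $k$ it will be enough to satisfy almost all clauses.

\begin{lemma}\label{lem:del}
Let $\cR$ be a sign rule and $k\ge3$. If the minimum number of violated clauses of $F(\alpha)$, divided by $n$, tends to zero in probability, then $\alpha^-(\cR)\ge\alpha$.
\end{lemma}

A set of variables is \emph{closed} if it contains a negative variable of every type-$1$ clause whose positive variable it contains. Equivalently, it satisfies all type-$1$ clauses. Unions of closed sets are closed.

Consider the random tree in which each variable is the positive variable of $\Po(\lambda)$ type-$1$ clauses, each with $k-1$ new negative variables. Let $T$ be the least size of a closed set containing the root. Then $T$ is stochastically increasing in $\lambda$, and
\begin{equation}\label{eq:rde}
T\stackrel d=1+\sum_{i=1}^{\Po(\lambda)}\min\{T_{i,1},\dots,T_{i,k-1}\}
\end{equation}
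with independent copies on the right. Let $\mu_r=\mu_r(\lambda)$ be the expected minimum of $r$ independent copies of $T$.

\begin{lemma}\label{lem:T}
If $\lambda<\lambda_k$, then $\mu_1<\infty$. If $\lambda<1$ and $y=1-e^{-\lambda}$, then
\begin{equation}\label{eq:mu}
\mu_r\le1+\frac{\lambda y^{r-1}}{1-\lambda y^{k-2}} .
\end{equation}
\end{lemma}

\begin{proof}
Let $z_i$ be the probability that no closed set containing the root lies within the first $i$ generations. Then $z_0=1$ and $z_{i+1}=1-\exp(-\lambda z_i^{k-1})$. This map has no positive fixed point when $\lambda<\lambda_k$, so $z_i\to0$ and $T<\infty$ almost surely. Choose $R$ with $\lambda\PP(T>R)\le1/2$. Let $T'$ be an independent copy of $T$. By \eqref{eq:rde}, for every $M\ge1$,
\[
\E\min\{T,M\}\le1+\lambda\E\min\{T,T',M\}\le1+\lambda R+\tfrac12\E\min\{T,M\}.
\]
Hence $\mu_1<\infty$. Since $\PP(T>1)=y$, we have $\mu_r-1=\sum_{b\ge1}\PP(T>b)^r\le y^{r-1}(\mu_1-1)$. Together with $\mu_1-1=\lambda\mu_{k-1}$, this gives \eqref{eq:mu}.
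\end{proof}

\begin{proposition}\label{prop:cert}
Let $\cR$ be a sign rule, and put $\tau=\alpha p_0$ and $\lambda=\alpha p_1$. Suppose that $\lambda<\lambda_k$. Let $T_{(1)}\le T_{(2)}$ be the two smallest of $k$ independent copies of $T$, and let $\omega=\min\{1,\tau\E[T_{(1)}+T_{(2)}]\}$. If
\[
\rho:=4\tau\,\E[T_{(1)}T_{(2)}]\sum_{j=2}^k\alpha p_j\omega^{j-2}<1,
\]
then $\alpha^-(\cR)\ge\alpha$.
\end{proposition}

\begin{corollary}\label{cor:cert}
Let $0<X<\lambda_k$ and $z=2X\mu_{\lfloor k/2\rfloor}(X)$. If $\sum_{j\ge2}z^j/(j!)^\ell<1$, then $\alpha^-(\cR^*)\ge X/(w(k+1)^\ell)$.
\end{corollary}

\begin{proof}
At this density $\lambda\le X$. Write $\mu=\mu_{\lfloor k/2\rfloor}(X)$. Comparing $T_{(1)},T_{(2)}$ with the minima of two disjoint groups of $\lfloor k/2\rfloor$ copies gives $\E[T_{(1)}T_{(2)}]\le\mu^2$ and $\omega\le2\tau\mu$. So $\rho\le\sum_{j\ge2}(p_j/p_0)(2\tau\mu)^j$, which is less than one by \eqref{eq:pupper}.
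\end{proof}

The last proposition shows that $\lambda_k$ is the right constant.

\begin{proposition}\label{prop:upperl}
For $k\ge3$ and $\eps>0$ there is $\sigma_0=\sigma_0(k,\eps)>0$ with the following property. Under any sign rule, if $\alpha(p_0+p_1)\ge\lambda_k+2\eps$, then w.h.p.\ no $S$ with $|S|\le\sigma_0n$ satisfies $F(\alpha)$.
\end{proposition}

\section{Proof of Proposition \ref{prop:repair}}\label{sec:repair}

We repair the all-true assignment, preferring variables that no clause relies on. This idea is taken from Coja-Oghlan's algorithm \textsc{Fix} \cite{CO}. The priority given to short clauses goes back to \cite{CF,CR}.

Put $\tau=\alpha w$, $\delta=(1+\eps)\tau$ and $x=\delta(k+1)^\ell=(1-\eps^2)(\log\log k/\ell)^\ell$. By \eqref{eq:pupper},
\begin{equation}\label{eq:Lambda}
\Lambda:=1+\alpha\sum_{j\ge1}jp_j\delta^{j-1}\le1+x\sum_{i\ge0}\frac{x^i}{(i!)^\ell}\le1+x\exp(\ell x^{1/\ell})=o(\log k)
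\end{equation}
as $k\to\infty$. Let $\eta=k^{-k/4}$. For large $k$ we have $\delta\le1/k$, $\tau\ge k^{-\ell}$ and $\alpha\le2^{k\ell}$.

\subsection{The algorithm}
Variables are set one at a time, permanently. A slot is \emph{open} until its variable is set. A clause is \emph{active} if it has an open slot and no true literal. An active clause is \emph{urgent} if it has at most $k/2$ open slots, and \emph{negative} if all its open slots are negative. When an active clause first has exactly one open positive slot, possibly at the start, it puts a \emph{mark} on the variable in that slot. Repeat the first applicable instruction below.
\begin{enumerate}
\item If there is an urgent clause, \emph{serve} the first one by making its first open literal true.
\item If there is a negative clause, \emph{serve} the first one by setting one of its unset variables false. Take the first unmarked variable if there is one, and otherwise the variable in the first open slot.
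\item Set all remaining variables true and halt.
\end{enumerate}
Instruction (3) satisfies every active clause. We show that w.h.p.\ it is reached within $\delta n$ steps and that no clause is falsified before then. We follow the run for at most $\delta n$ steps, so at least $n/2$ variables are always unset.

\subsection{Exposure}
Reveal all signs at the start. Reveal the variable of a slot only when that variable is set, when the slot produces a mark, or when its clause is served. Given the history, the hidden slots are independent and uniform on the unset variables. While a clause is active, at most one of its slots is revealed before it closes, and that slot is positive.

A hidden slot closes at step $s$ with probability $1/(n-s+1)$. We may therefore give all slots independent uniform \emph{clocks} in $\{1,\dots,n\}$ and let a hidden slot close at the step shown by its clock. A slot revealed while open receives a fresh uniform unset variable, and its clock is then ignored. The clocks of hidden slots are not part of the history. Call a clock \emph{early} if it is at most $\delta n$.

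W.h.p.\ the following statements hold throughout the run.
\begin{enumerate}
\item[(a)] At most $\eta n$ clauses have so far been active with at most $k/2+1$ open slots.
\item[(b)] At most $\Lambda n$ marks have been placed.
\item[(c)] At least $n/\sqrt k$ variables are unset and unmarked.
\end{enumerate}
Indeed, a clause counted in (a) has at least $k/2-2$ early clocks. The number of such clauses is binomial with mean at most $\alpha n2^k\delta^{k/2-2}\le\eta n/2$. A type-$j$ clause that places a mark has early clocks in at least $j-1$ positive slots, so (b) follows from the definition of $\Lambda$ and the law of large numbers. For (c), generate each mark by taking the next unset term of an independent uniform sequence of variables. W.h.p.\ the first $\Lambda n$ marks use at most $3\Lambda n$ terms, and these terms miss $(e^{-3\Lambda}+o(1))n$ variables. By \eqref{eq:Lambda}, $e^{-3\Lambda}-\delta>k^{-1/2}$.

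From now on we stop the run if (a), (b) or (c) fails. Let $h=\lceil n^{2/3}\rceil$. Three first moment bounds show that, w.h.p., every variable occupies at most $\log n$ slots, only $o(n)$ clauses repeat a variable, and
\begin{equation}\label{eq:clocks}
\text{no clause has five clocks within $h$ consecutive values.}
\end{equation}
For \eqref{eq:clocks} the expected number of offending clauses is $O(n(h/n)^4)=o(1)$. In both uses of Azuma's inequality below we truncate the increments at $\log n$, which w.h.p.\ changes nothing.

\subsection{The run is short}
By (a), instruction (1) is used at most $\eta n$ times. A clause of type at least one with distinct variables can become negative only when the variable it has marked is set false. Hence instruction (2) is used at most $(\tau+o(1))n+N$ times, where $N$ is the total number of marks on variables set false.

A uniform unset variable carries at most $2\Lambda$ marks on average. So a use of (1) adds at most $2\Lambda$ to $N$ in conditional expectation. A use of (2) adds to $N$ only if all its open slots, of which there are more than $k/2$, hold marked variables. By (c), its conditional expected contribution is at most $2\Lambda(1-k^{-1/2})^{k/2-1}\le2\Lambda e^{-\sqrt k/3}$. By Azuma's inequality, the number of steps is w.h.p.\ at most
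\[
\bigl(\eta+\tau+2\Lambda(\eta+\delta e^{-\sqrt k/3})+o(1)\bigr)n\le(1+\eps/2)\tau n<\lfloor\delta n\rfloor .
\]
Thus instruction (3) is reached.

\subsection{No clause is falsified}
Consider one step and an open slot of an active clause that is not being served. If the slot is hidden, it closes with probability at most $2/n$. If it is revealed, it is positive. It can then be falsified only if its variable occupies a negative, hence hidden, slot of the served clause, which has probability at most $2k/n$. Two given open slots of the clause are both falsified with probability $O(n^{-2})$, because one of them is hidden. By (a), the conditional expected number of clauses that become urgent in the step is therefore at most $2k^2\eta+O(1/n)\le1/2$.

By Azuma's inequality and a union bound, w.h.p.\ every interval of $h$ steps creates fewer than $h$ urgent clauses. Initially no clause is urgent, and every step removes an urgent clause if there is one. So the set of urgent clauses cannot be nonempty after each of $h$ consecutive steps. A falsified clause would thus have had more than $k/2$ slots close within $h$ consecutive steps, all but at most one of them at their clock times. This contradicts \eqref{eq:clocks}.\qed

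\section{Proof of Proposition \ref{prop:cert}}

As in \cite{Per,DDHM,Cha} we reduce to $2$-SAT, but here a literal stands for a whole closed set.

Fix a large integer $R$ and expose the types and the type-$1$ clauses. For each variable $v$ choose a smallest closed set $K(v)$ containing $v$. By minimality, every member of $K(v)$ can be reached from $v$ inside $K(v)$ by passing from positive to negative slots of type-$1$ clauses. Hence, for $s\le R$, the event $|K(v)|=s$ is determined by the first $R$ generations explored from $v$. The explorations from two fixed variables converge to independent copies of the tree defining $T$. By Chebyshev's inequality, the proportion of $v$ with $|K(v)|=s$ converges in probability to $\PP(T=s)$.

Next expose the type-$0$ clauses. In each, call the two slots with the smallest values of $|K(v)|$ its \emph{options}, and discard the clause if either value exceeds $R$. This discards $(\tau\PP(T_{(2)}>R)+o(1))n$ clauses. For a remaining option $a$, write $K_a$ for its set, $t_a=|K_a|$, and $\bar a$ for the other option of its clause. Let $W=\bigcup_aK_a$. W.h.p.
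\[
\sum_at_a\le(2\tau\mu_1+o(1))n,\qquad |W|\le(\omega+o(1))n,\qquad\sum_at_at_{\bar a}\le\bigl(2\tau\E[T_{(1)}T_{(2)}]+o(1)\bigr)n .
\]
We condition on an exposure with these properties.

Two options $a,b$, possibly equal, \emph{conflict} through a clause of type at least two if its first two positive variables lie in $K_a$ and $K_b$, in either order, and its other positive variables lie in $W$. The expected number of such clauses is at most $(2\beta+o(1))t_at_b/n$, where $\beta=\sum_{j\ge2}\alpha p_j\omega^{j-2}$.

Suppose we pick one option from each undiscarded type-$0$ clause, with no conflicts among the picked options. The union of their sets satisfies these clauses. It satisfies the type-$1$ clauses because it is closed. It satisfies every clause of higher type because it cannot contain all the positive variables of that clause. Finding such options is a $2$-SAT problem, with an implication $a\to\bar b$ whenever $a$ and $b$ conflict.

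Fix $L$. By independence, the expected number of implication walks of length $L$ through $L$ distinct conflict clauses is at most
\[
\Bigl(\frac{2\beta+o(1)}n\Bigr)^L\Bigl(\sum_at_a\Bigr)^2\Bigl(\sum_at_at_{\bar a}\Bigr)^{L-1}\le(C\rho^{L-1}+o(1))n,
\]
where $C$ does not depend on $R$ or $L$.

To handle repeated conflict clauses, consider the variable--clause incidence multigraph, whose edges are the slots. An implication $a\to\bar b$ gives a walk in it. The walk leaves a type-$0$ clause through $a$, follows a directed path in $K_a$, and crosses the conflict clause through two different slots. It then follows a directed path in $K_b$ backwards and enters a type-$0$ clause through $b$. The next implication leaves through $\bar b\ne b$. So an implication walk of length $L$ gives a non-backtracking walk of length $O(RL)$. It can repeat a clause only if a ball of radius $O(RL)$ about its starting clause contains a cycle. W.h.p.\ this holds for only $o(n)$ clauses.

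Now discard every type-$0$ clause with an option that starts an implication walk of length $L$. The remaining implication digraph is acyclic, so the remaining $2$-SAT problem is satisfiable. We obtain an assignment that violates only discarded clauses. Since $\rho<1$ and $R,L$ are arbitrary, Markov's inequality verifies the hypothesis of Lemma \ref{lem:del}.\qed

\section{Proofs of Propositions \ref{prop:upperk} and \ref{prop:upperl}}\label{sec:upper}

\begin{proof}[Proof of Proposition \ref{prop:upperk}]
We use only \eqref{eq:plower}, which is invariant under $j\mapsto k-j$. So it suffices to exclude assignments with $\sigma=|S|/n\le1/2$. Put $\tau=\alpha w$ and $X=\tau k^\ell=(1+\eps)(\log\log k/\ell)^\ell$. Choose $\gamma>0$ with $(1-\gamma)(1+\eps)\ge(1+\gamma)^\ell$.

\emph{Large sets.} Suppose $(1-\gamma)\tau\le\sigma\le1/2$. By \eqref{eq:plower}, the expected number of satisfying sets of size $\sigma n$ is at most
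\[
\exp\bigl(n[\sigma\log(e/\sigma)-\tau G(\sigma)]+O(1)\bigr),\qquad G(\sigma)=\sum_{j\ne k/2}\binom kj^\ell\sigma^j(1-\sigma)^{k-j}.
\]
We claim that $\tau G(\sigma)\ge2\sigma\log(e/\sigma)$, which excludes these sets. Write $x=\sigma k^\ell$. In proving the claim, $o(1)$ refers to $k\to\infty$, and $c>0$ depends only on $\ell$.

If $x\le\sqrt k$, take $j=\lfloor x^{1/\ell}\rfloor$. Then $j^2/k$ and $k\sigma$ are at most $k^{-1/2}$, so
\[
G(\sigma)\ge(1-o(1))\frac{x^j}{(j!)^\ell}\ge\exp\bigl((1-o(1))\ell x^{1/\ell}\bigr).
\]
Since $\ell x^{1/\ell}\ge(1+\gamma)\log\log k$, we get $\tau G(\sigma)/\sigma=XG(\sigma)/x\ge(\log k)^{1+\gamma/2}$. This suffices, because $\log(e/\sigma)\le1+\ell\log k$.

If $x>\sqrt k$ and $\sigma\le1/k$, the term $j=2\ell+1$ gives $G(\sigma)\ge ck^{\ell+1/2}$. If $1/k<\sigma\le1/2$, a $\mathrm{Bin}(k,\sigma)$ variable lies in $[3,k-3]\setminus\{k/2\}$ with probability bounded below. Hence $G(\sigma)\ge ck^{3(\ell-1)}\ge ck^{\ell+1}$. In both cases $\tau G(\sigma)\ge c\sqrt k>2$, and the claim follows.

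\emph{Small sets.} By \eqref{eq:plower} we may retain $(\tau+o(1))n$ type-$0$ clauses and $(X+o(1))n$ type-$1$ clauses. Let $a_v$ count the occurrences of $v$ in the former, and $b_v$ its positive occurrences in the latter. The empirical law of $(a_v,b_v)$ converges in probability, together with its moments, to $\Po(k\tau)\otimes\Po(X)$.

Condition on the positive slots. A fixed $S$ with $|S|\le\tau n$ is closed with probability at most $(k\tau)^{\sum_{v\in S}b_v}$. There are at most $(e/\tau)^{\tau n}$ such sets, and $ek^4\tau^3<1$ because $\tau\le X/k^2$. So w.h.p.\ every closed $S$ with $|S|\le\tau n$ has $\sum_{v\in S}b_v\le4\tau n$. In particular, at most $8\tau n/X$ members of $S$ have $b_v>X/2$. Therefore
\begin{align*}
\sum_{v\in S}(a_v-1)&\le\sum_{v:\,a_v\ge3}a_v+\#\{v:a_v=2,\ b_v\le X/2\}+\frac{8\tau n}X\\
&\le\Bigl((k\tau)^3+(k\tau)^2e^{-X/8}+\frac{8\tau}X+o(1)\Bigr)n\\
&\le\Bigl(\frac{X^2}k+Xe^{-X/8}+\frac8X+o(1)\Bigr)\tau n\le\frac{\gamma\tau n}2 .
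\end{align*}
A satisfying $S$ meets every type-$0$ clause, so $\sum_{v\in S}a_v\ge(\tau-o(1))n$. It follows that $|S|>(1-\gamma)\tau n$, a case already excluded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upperl}]
Suppose first that $\alpha p_0\ge\eps$. Given the types, the expected number of sets of size at most $\sigma_0n$ meeting all type-$0$ clauses is w.h.p.\ at most $(e/\sigma_0)^{\sigma_0n}(k\sigma_0)^{\eps n/2}$. This tends to zero if $\sigma_0$ is small.

Otherwise retain $(\lambda+o(1))n$ type-$1$ clauses, where $\lambda=\lambda_k+\eps$. The function $\varphi(y)=\sum_{i\ge1}y^{i-k+1}/i$ is strictly convex and tends to infinity at $0$ and $1$. So the larger root $y$ of $\varphi(y)=\lambda$ has $\varphi'(y)>0$. With $\theta=\lambda y^{k-1}=-\log(1-y)$, this says that
\begin{equation}\label{eq:stable}
(k-1)\pi<1,\qquad\text{where }\pi=\frac{\theta e^{-\theta}}{1-e^{-\theta}} .
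\end{equation}

We peel the formula, in the manner of the analysis of the $k$-core in \cite{JL}. Reveal the positive slots. A retained clause \emph{survives} as long as none of its negative variables has been removed. While possible, remove a variable that is the positive variable of no surviving clause, and reveal the negative slots it occupies. As in Section \ref{sec:repair}, these slots can be generated by independent uniform clocks.

Let $d_v(s)$ count the clauses with positive variable $v$ whose $k-1$ clocks all exceed $s$. The empirical law of $d_v(s)$ approaches $\Po(\lambda(1-s/n)^{k-1})$ in probability, uniformly in $s$ by monotonicity. The process stops at the first $s$ with $\#\{v:d_v(s)=0\}=s$. Now $\exp(-\lambda u^{k-1})-(1-u)$ is positive on $(y,1]$ and negative just below $y$. So w.h.p.\ the set $K$ of unremoved variables has size $N=(y+o(1))n$. Each $v\in K$ is the positive variable of $d_v\ge1$ surviving clauses, and $d_v=1$ for a proportion $\pi+o(1)$ of $K$. Since $p_0>0$, the number $M$ of type-$0$ clauses lying within $K$ tends to infinity in probability. Given these data, the negative slots of those $M$ clauses and of the surviving clauses are independent and uniform on $K$.

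The \emph{demands} of a set $A\subseteq K$ are these $M$ clauses together with the surviving clauses whose positive variable is in $A$. Call $A$ \emph{adequate} if each of its demands has a negative variable in $A$. If $S$ satisfies the formula, then $S\cap K$ is adequate. Take a minimal adequate subset $A$, and choose in each demand a negative slot whose variable is in $A$. The chosen variables form an adequate set, so they cover $A$.

Fix $A$, and put $s=|A|$ and $D=M+\sum_{v\in A}d_v$. The slots can be chosen in at most $(k-1)^sk^{D-s}$ ways. There are at most $\binom Ds s!\,s^{D-s}$ surjections from the chosen slots onto $A$. Also $\binom Ds\le(1-a)^{-s}a^{-(D-s)}$ for any $a\in(0,1)$. If $s\le a^2N/k$, the probability that $A$ is minimal adequate is therefore at most
\[
s!\Bigl(\frac{k-1}{(1-a)N}\Bigr)^s\Bigl(\frac{ks}{aN}\Bigr)^{D-s}\le a^Ms!\prod_{v\in A}\frac{(k-1)a^{d_v-1}}{(1-a)N}.
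\]
The sum over all such $A$ is at most
\[
a^M\sum_{s\ge0}\Bigl(\frac{(k-1)(\pi+a+o(1))}{1-a}\Bigr)^s .
\]
By \eqref{eq:stable}, this tends to zero for a small enough $a=a(k,\eps)$. Any $\sigma_0\le a^2y/(2k)$ now works in this case.
\end{proof}

\section{Proof of Lemma \ref{lem:del}}\label{sec:del}

For uniform random $3$-SAT this lemma is proved in \cite{OAI}. We adapt the free-deletion estimate of that paper, including its exponent $6/5$, to general $k$ and non-uniform signs. Its replacement step goes back to Friedgut \cite{Fri} and, in sequential form, to Carenini (see \cite{OAI}). In this section clauses have distinct variables, and positive constants $c,C$ depend only on $k$, $\alpha$ and the $p_j$.

An \emph{$r$-assignment} gives each variable a value in $\{0,1,*\}$ and uses at most $r$ stars. Both literals of a starred variable count as true. Let $H_r\le m$ be the length of the longest initial segment of $F(\alpha)$ satisfied by an $r$-assignment. Let $D_{r,v}$ be the increase in this length when all clauses containing $v$ are regarded as satisfied. We will show that, uniformly in $r$, $v$ and large $n$,
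\begin{equation}\label{eq:moment}
\E D_{r,v}^{6/5}\le C .
\end{equation}

This implies the lemma. Indeed, for $r<n$ an optimal $(r+1)$-assignment may be taken to have exactly $r+1$ stars, and $D_{r,v}\ge H_{r+1}-H_r$ for each starred $v$. Thus $(r+1)\E(H_{r+1}-H_r)^{6/5}\le Cn$. Jensen's inequality and summation give $\E(H_r-H_0)\le Cn^{5/6}r^{1/6}$. For $r=\lfloor\gamma n\rfloor$ the hypothesis gives $H_r=m$ w.h.p., since we may star one variable in each violated clause. Markov's inequality, followed by $\gamma\to0$, shows that $H_0\ge\alpha'n$ w.h.p.\ for every $\alpha'<\alpha$.

To prove \eqref{eq:moment}, condition on which clauses contain $v$ and on the sign of $v$ in each. Their number $d$ is $\mathrm{Bin}(m,k/n)$, so all its exponential moments are bounded. The cases $d=0$ and $d>\sqrt n$ contribute $o(1)$, and we exclude them. The other clauses $E_1,\dots,E_{m-d}$ are independent and identically distributed. Extend them to an infinite such sequence.

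Let $U_t$ be the set of $r$-assignments of the variables other than $v$ that satisfy $E_1,\dots,E_t$. Let $\zeta$ be the smaller of $m-d+1$ and the first $t$ with $U_t=\emptyset$. A family of clauses \emph{kills} a set $U$ of $r$-assignments if no member of $U$ satisfies the whole family. Let $q(U)$ be the probability that $d$ independent uniform $(k-1)$-clauses avoiding $v$ kill $U$.

\emph{Replacement.} Let $a$ be the probability that one uniform $(k-1)$-clause kills $U$. We claim that, for $1\le g\le n$, a block of $g$ fresh copies of $E_1$ kills $U$ with probability at least $a-C/g^2$. This is clear if $U$ is empty. Otherwise let $b$ be the number of literals false throughout $U$. In falling factorial notation,
\[
a=\frac{(b)_{k-1}}{2^{k-1}(n-1)_{k-1}}\le\frac14 .
\]
If $b<k$, then $a=O(n^{-2})$ and the claim is trivial. If $b\ge k$, one copy of $E_1$ kills $U$ with probability at least $ca^{k/(k-1)}\ge ca^{3/2}$, because all $p_j$ are positive. The block then kills $U$ with probability at least $1-\exp(-cga^{3/2})$. This is at least $a$ if $cg\sqrt a\ge2$, and otherwise $a\le4/(cg)^2$. The claim follows.

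Replace the $d$ short clauses by blocks one at a time, each time conditioning on all the other clauses. We find that $dg$ fresh clauses kill $U$ with probability at least $q(U)-Cd/g^2$.

For $1\le2^i<n$, let $t_i$ be the first $t$ with $q(U_t)>2^{-i-1}$. This is a stopping time. For a suitable $g=O(\sqrt{d2^i})$, each subsequent block of $dg$ clauses kills $U_{t_i}$ independently with probability at least $2^{-i-2}$. Hence
\begin{equation}\label{eq:life}
\E(\zeta-t_i)_+^{6/5}\le C(dg2^i)^{6/5}\le Cd^22^{9i/5}.
\end{equation}

\emph{Both values of $v$ must fail.} Delete $v$ from its $d$ clauses, and split the remainders into two families according to the sign of $v$. Call $t$ \emph{blocked} if each family kills $U_t$, and let $\xi$ be the first blocked time. If $t$ is not blocked, some member of $U_t$ extends, without a further star, to satisfy all clauses containing $v$. Therefore $D_{r,v}\le d+(\zeta-\xi)_+$.

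The remainders are independent, and each has a law bounded by $2^k$ times the uniform law. Given the sequence $(E_t)$, a fixed $t$ is thus blocked with probability at most $2^{kd}q(U_t)^2$. If $\xi<\zeta$ and $q(U_\xi)\le u$, then the last $t<\zeta$ with $q(U_t)\le u$ is blocked. So this event has conditional probability at most $2^{kd}u^2$. Split according to whether $q(U_\xi)\le1/n$, or $2^{-i-1}<q(U_\xi)\le2^{-i}$ with $2^i<n$. In the latter case $\xi\ge t_i$. By \eqref{eq:life},
\[
\E(\zeta-\xi)_+^{6/5}\le2^{kd}\Bigl(n^{-2}(m+1)^{6/5}+Cd^2\sum_{i\ge0}4^{-i}2^{9i/5}\Bigr)\le Cd^22^{kd}.
\]
Averaging over $d$ proves \eqref{eq:moment}.\qed

\section{Proofs of main results}\label{sec:main}

\subsection{The two asymptotic regimes}

\begin{proof}[Proof of Theorem \ref{thm:k}]
We have $\alpha^-(\cR^*)\le\sup_\cR\alpha^+(\cR)$. Combine Propositions \ref{prop:repair} and \ref{prop:upperk}, and let $\eps\to0$.
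\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:l}]
Fix $k\ge3$ and $0<X<\lambda_k$. The number $z$ in Corollary \ref{cor:cert} is finite by Lemma \ref{lem:T} and does not depend on $\ell$. So $\sum_{j\ge2}z^j/(j!)^\ell\to0$, which gives the lower bound.

Now let $k\ge4$ and $\alpha=(\lambda_k+2\eps)/(w(k+1)^\ell)$. By \eqref{eq:plower}, Proposition \ref{prop:upperl} applies both to the formula and to the formula with all signs reversed. So w.h.p.\ every satisfying $S$ has $\sigma_0\le|S|/n\le1-\sigma_0$. The expected number of such satisfying sets is at most $2^n(1-\sigma_0^k)^m$. Since $2^{k-1}>k+1$, we have $\alpha\to\infty$ as $\ell\to\infty$, while $\sigma_0$ stays fixed. For large $\ell$ the expectation therefore tends to zero under every rule in the class.
\end{proof}

\subsection{The MOST-BALANCED rule with few choices}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
MIDDLE-HEAVY has the same $p_0$ and $p_1$ as MOST-BALANCED, and the bound of \cite{Cha} is
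\[
\alpha_\SYM=\bigl(p_1+2\sqrt{p_0(1-p_0-p_1)}\bigr)^{-1}.
\]
For $\lambda=\alpha p_1<1$, the bounds $\omega\le1$, $\E[T_{(1)}T_{(2)}]\le\mu_1^2$ and \eqref{eq:mu} give
\[
\rho\le4\alpha^2p_0(1-p_0-p_1)\Bigl(1+\frac\lambda{1-\lambda y^{k-2}}\Bigr)^2 .
\]
At $\alpha=\alpha_\SYM$ the factor before the large bracket equals $(1-\lambda)^2$, and the bracket is less than $1/(1-\lambda)$. The right side is continuous in $\alpha$, so Proposition \ref{prop:cert} applies at some $\alpha>\alpha_\SYM$.

For $k=3$, Theorem \ref{thm:l} gives $\alpha^-(\BAL)\ge2\lambda_3-o(1)$, and $2\lambda_3>4.9$.

Three of the five listed cases follow from Corollary \ref{cor:cert} and \eqref{eq:mu}:
\[
\begin{array}{c|c|c|c|c|c}
k&\ell&X&z&\sum_{j\ge2}z^j/(j!)^\ell&X/(w(k+1)^\ell)\\\hline
\ge7&2&0.7&<1.66&<0.84&0.35\cdot4^k/(k+1)^2\\
5&3&0.8&<2.42&<0.81&>30.3\\
4&4&0.9&<3.22&<0.68&>11.79
\end{array}
\]
The first density is at least $0.7\cdot2^k>2^k\log2$, since $2^{k-1}\ge(k+1)^2$ for $k\ge7$. The other comparisons in the theorem are immediate from \eqref{eq:known}. Two cases remain.

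\medskip\noindent\emph{The case $k=4$, $\ell=3$.} By \eqref{eq:cum} and symmetry, $(p_j)=(1,124,774,124,1)/1024$. At $\alpha=10.24$ we have $\tau=0.01$ and $\lambda=1.24<\lambda_4$. Put $y_b=\PP(T>b)$, $f_b=y_b-y_{b+1}$ and $Y_b=\sum_{0\le a<b}y_a$. By \eqref{eq:rde}, $T-1$ is compound Poisson, so
\[
y_0=1,\qquad f_0=e^{-\lambda},\qquad f_b=\frac\lambda b\sum_{i=1}^bi\,(y_{i-1}^3-y_i^3)f_{b-i}.
\]
To five decimal places this gives
\[
(y_1,\dots,y_5)=(0.71062,\ 0.48055,\ 0.30014,\ 0.17507,\ 0.09675).
\]
Since $\mu_1$ is finite and $\mu_1\le1+\lambda\bigl(\sum_{b\le4}y_b^3+y_5^2(\mu_1-Y_5)\bigr)$, we get $\mu_1<2.87$.

The probability $\PP(T_{(1)}>a,\,T_{(2)}>b)$ equals $y_a^4$ if $b\le a$, and $4y_ay_b^3-3y_b^4$ if $b>a$. Summing over $a,b\ge0$ yields
\[
\E[T_{(1)}T_{(2)}]=\sum_{b\ge0}\bigl(4Y_by_b^3-(2b-1)y_b^4\bigr).
\]
The terms with $b\le4$ sum to less than $3.024$. The others sum to at most $4\mu_1y_5^2(\mu_1-Y_5)<0.023$. Finally, $\omega\le2\tau\mu_1<0.058$, so $\sum_{j\ge2}\alpha p_j\omega^{j-2}<7.82$. Hence $\rho<0.04\cdot3.05\cdot7.82<0.96$, and Proposition \ref{prop:cert} applies.

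\medskip\noindent\emph{The case $k=6$, $\ell=2$.} Here $(p_j)=(1,48,435,1080,435,48,1)/2048$, and we take $\alpha=45$. We use a second moment with weights that cancel the linear term, following Achlioptas and Peres \cite{AP}.

Condition on the signs, and consider sets $S$ of size $\sigma n=\lfloor n/6\rfloor$. The literal in slot $i$ of a clause is false with probability $\pi_i$, where $\pi_i=\sigma$ for positive slots and $\pi_i=1-\sigma$ for negative slots. Put
\[
u_i=\frac{\mathbf 1\{\text{literal $i$ is false}\}-\pi_i}{\pi_i},\qquad r_i=\frac{1-\pi_i}{\pi_i}.
\]
Give a clause of type $j$ the weight
\[
W(S)=1-\frac1{D_j}\sum_{|J|\ge2}\prod_{i\in J}u_i,\qquad D_j=\sum_{|J|\ge2}\prod_{i\in J}r_i=6^j\Bigl(\frac65\Bigr)^{6-j}-1-5j-\frac{6-j}5+o(1),
\]
where $J$ ranges over sets of slots. This weight has mean one. It vanishes if the clause is violated, because then $u_i=r_i$ for all $i$.

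If $|S\cap S'|/n=\sigma^2+t\sigma(1-\sigma)$, then $-1/5\le t\le1$ and $\E[u_i(S)u_i(S')]=tr_i$. By independence of the slots,
\[
\bigl|\E[W(S)W(S')]\bigr|=\Bigl|1+D_j^{-2}\sum_{|J|\ge2}t^{|J|}\prod_{i\in J}r_i\Bigr|\le\exp(t^2/D_j).
\]
Direct evaluation gives $\sum_jp_j/D_j<17.516/2048$ for large $n$, so $\alpha\sum_jp_j/D_j<0.385$.

The proportion of pairs $(S,S')$ with a given $t$ is $\exp(-nI(t)+o(n))$, uniformly in $t$, where
\[
36\,I(t)=(1+5t)\log(1+5t)+10(1-t)\log(1-t)+(25+5t)\log(1+t/5).
\]
We have $I(0)=I'(0)=0$, and $36I''(t)=25/(1+5t)+10/(1-t)+5/(5+t)$ is convex. Hence $g(t)=I(t)/t^2=\int_0^1(1-s)I''(st)\,ds$ is convex. To five decimal places,
\[
g(0.5)=0.39333,\qquad g(0.6)=0.38991,\qquad g(0.7)=0.39063 .
\]
By convexity the minimum of $g$ lies in $[0.5,0.7]$ and is at least $2g(0.6)-g(0.5)>0.386$.

Let $Z$ be the sum over $S$ of the product of all clause weights. The preceding estimates give $\E Z^2\le e^{o(n)}(\E Z)^2$. The Cauchy--Schwarz inequality, which does not require the weights to be nonnegative, gives $\PP(Z\ne0)\ge e^{-o(n)}$. So the formula is satisfiable with probability $e^{-o(n)}$. Changing one clause changes the minimum number of violated clauses by at most one. By the bounded differences inequality, this minimum must have expectation $o(n)$. Lemma \ref{lem:del} now gives $\alpha^-(\BAL)\ge45$.
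\end{proof}

\section{Discussion and open problems}\label{sec:open}

Every sign rule must accept a proportion $w$ of all-negative clauses, and repairing them forces a positive proportion of the variables to be false. For large $\ell$, the repair fails when the type-$1$ clauses develop a core. For large $k$, it fails when a typical variable is the only true literal of about $\log k$ clauses. The types responsible are then of order $\log\log k$, which a projection to a fixed clause length does not distinguish.

\subsection*{(i)} Can a symmetric sign rule raise the threshold with two choices when $k=3,4,5$? Our bounds do not decide these cases, and for $k=3$ we give no explicit number of choices.

\subsection*{(ii)} Theorems \ref{thm:k} and \ref{thm:l} each hold one parameter fixed. What is the optimum when $k$ and $\ell$ grow together?

\subsection*{(iii)} Our upper bounds concern sign rules only, and they are asymptotic. Is MOST-BALANCED exactly optimal among symmetric sign rules for each $k$ and $\ell$?

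\end{document}
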